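# OPTIMIZING OVER AND APPROXIMATING THE EFFICIENT SET OF A COMPACT CONVEX PROGRAM WITH A LOW-DIMENSIONAL FRONTIER

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Optimization over the efficient set of $p$ linear criteria is known to need no more nonconvex variables than the rank of the criteria. For a compact convex feasible set we replace the rank by the topological dimension $d$ of the efficient frontier, which can be $1$ while the rank is $p$. The problem splits into $\binom pd$ problems with $d$ nonconvex variables each. For criteria with values in $[0,1]$ and $0<\varepsilon\le1$, the least number of feasible points that dominate all others up to $\varepsilon$ has exact order $\varepsilon^{-d}$ and is at most $\binom pd\lceil1/\varepsilon\rceil^d$. A polynomial bound remains true when the frontier is only close to being $d$-dimensional, $1\le d\le p$. If its Urysohn $d$-width in the maximum norm is $w$, then at most $(13p/(d\varepsilon))^{3d}$ efficient points, found by convex programming, achieve the error $w+\varepsilon$. No smoothness or polyhedrality is assumed.

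*Mathematics Subject Classification.* 90C29, 90C26, 54F45.

*Key words and phrases.* Efficient set, nonconvex variables, approximate Pareto set, covering dimension, Urysohn width.

## 1. INTRODUCTION

Throughout this paper $X\subset R^n$ is nonempty, compact and convex, and $C$ is a $(p\times n)$-matrix of rank $k$ whose rows are criteria to be maximized. A point $x\in X$ is *efficient* when no $x'\in X$ satisfies $Cx'\ge Cx$, $Cx'\ne Cx$. We write $E(C,X)$ for the efficient set, $Y:=C(X)$ for the outcome set and $F:=C(E(C,X))$ for the *frontier*. After adding constants to the criteria and multiplying them by a common factor, we assume that
$$Y\subset[0,1]^p .$$
The vector of ones is denoted by $e$.

We study two tasks. The first is to find a most preferred efficient point:
$$\max\{f(x):x\in E(C,X)\}.\tag{1.1}$$
The second is to replace the efficient set by a short list. A set $A\subset X$ is an *$\varepsilon$-Pareto set* if for each $x\in X$ some $a\in A$ satisfies $Ca\ge Cx-\varepsilon e$. Let $\nu(\varepsilon)$ be the least size of such a set.

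In [12] Muu wrote (1.1) in penalized forms, using a gap function going back to Benson [3] and the weights of Philip [15]. He stressed that the cost of a global method is governed by the number of nonconvex variables, and he reduced this number to $k$. The later reductions of Thoai [19] and of Löhne and Zillmann [10] also exploit linear dependence among the criteria. Reductions of Helly type, in terms of the dimension $n$ of the decision space, are given in [5, 21].

For the second task, the grid argument of Papadimitriou and Yannakakis [14] gives $\nu(\varepsilon)=O(\varepsilon^{-(p-1)})$ for fixed $p$. Allowing convex combinations of the listed points halves the exponent [4], but it still grows with $p$.

The frontier can have a much smaller dimension than both $k$ and $n$, and there are heuristics that try to exploit this [18]. The closest rigorous result known to us is due to Eppstein and Löffler [6]. They consider a polyhedron with $m$ facets whose bounded faces have dimension at most $d$. They show that each vertex is the optimum of a fixed linear function on an intersection of $d$ facets, so there are $O(m^d)$ vertices. When $X$ is a polytope this applies to $Y-R^p_+$, whose bounded faces make up $F$. It does not cover curved sets, or frontiers that are only approximately $d$-dimensional.

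In this paper we first prove that every outcome is nearly dominated by the solution of a scalar problem in which only $d$ criteria receive extra weight. The loss is governed by the Urysohn width $w_d$, which measures how far $F$ is from being $d$-dimensional. Next we deduce that for $d=\dim F$ Problem (1.1) splits into $\binom pd$ problems with $d$ nonconvex variables. Then we prove the two main estimates. For $0<\varepsilon\le1$,
$$\nu(w_d+\varepsilon)\le\Big(\frac{13p}{d\varepsilon}\Big)^{3d}\qquad(1\le d\le p),\tag{1.2}$$
$$c\,\varepsilon^{-d}\le\nu(\varepsilon)\le\binom pd\Big\lceil\frac1\varepsilon\Big\rceil^d\qquad(d=\dim F),\tag{1.3}$$
where $c>0$ depends on the problem. In (1.2) the width enters with coefficient $1$, however many criteria there are. By (1.3) the growth exponent of $\nu$ exists for every compact convex problem, and it is an integer determined by the topology of the frontier. Finally we give an approximation method for (1.1) with $f$ concave and bounded trade-offs.

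Estimates (1.2) and (1.3) resemble the bounds on covering numbers in terms of combinatorial dimension [17]. They cannot be obtained by covering $F$, since a frontier of dimension at most $2$ may need $\varepsilon^{-(p-2)}$ cubes of side $\varepsilon$ (Example 4.3). They also fail without convexity, since every finite frontier has dimension $0$. The cost of our algorithms is measured by the number of convex programs, each assumed to be solved exactly.

## 2. WIDTH OF THE FRONTIER AND SPARSE WEIGHTS

The *order* of a cover is the largest number of its members having a common point. A separable metric space has $\dim\le d$ if every finite open cover has a finite open refinement of order at most $d+1$. Passing to a subspace does not increase the dimension, and $\dim R^k=k$ [8]. Hence $\dim F\le k$.

**Definition 2.1** (see [7]). The *Urysohn $d$-width* $w_d$ of $F$ is the infimum of all $\gamma>0$ such that $F$ has a finite cover of order at most $d+1$ by relatively open sets of diameter at most $\gamma$ in the norm $\|\cdot\|_\infty$.

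Any continuous description of the frontier by $d$ parameters bounds the width, whatever its modulus of continuity.

**Lemma 2.1.** *Let $P$ be a separable metric space with $\dim P\le d$. Let $\phi:F\to P$ and $\chi:P\to R^p$ be continuous, with $\|\chi(\phi(y))-y\|_\infty\le\delta$ on $F$. Then $w_d\le2\delta$. In particular, $w_d=0$ if $\dim F\le d$.*

*Proof.* Cover the bounded set $\chi(\phi(F))$ by finitely many open cubes of side $\eta$. Their preimages under $\chi$ give an open cover of $\phi(F)$, which has a refinement of order at most $d+1$. The preimages of its members under $\phi$ cover $F$ and have diameter at most $2\delta+\eta$. For the last assertion take $P=F$. $\square$

Put $D:=Y-R^p_+$. A function $\psi$ on $Y$ is *increasing* if $\psi(y)<\psi(y')$ whenever $y\le y'$ and $y\ne y'$. We shall often use
$$\psi_0(y):=-\tfrac12\|y-2e\|_2^2 .$$
It is strictly concave and increasing on $Y$, and any two of its values there differ by at most $3p/2$.

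Let $\psi$ be continuous, strictly concave and increasing on $Y$. For $\mu\in R^p_+$ define
$$z(\mu):=\operatorname{argmax}\{\psi(y)+\mu^Ty:y\in Y\}.$$
The maximizer is unique, so it depends continuously on $\mu$. It lies in $F$ because the objective is increasing. We call a vector *$d$-sparse* if at most $d$ of its components are nonzero.

All our results rest on the next lemma. Its proof combines a fixed point on weights, as in Negishi [13], with the labelling of a cover familiar from the theorem of Knaster, Kuratowski and Mazurkiewicz [9].

**Lemma 2.2.** *Let $t\in D$, $\gamma>w_d$ and $\delta>0$. There is a $d$-sparse $\mu\ge0$ such that $z=z(\mu)$ satisfies*

(i) $z\ge t-(\gamma+\delta)e$,

(ii) *$z_i\le t_i-\delta$ whenever $\mu_i>0$,*

(iii) $\delta\,e^T\mu\le\max_Y\psi-\min_Y\psi$.

*Proof.* Take a finite open cover $\{U_a\}$ of $F$ of order at most $d+1$ whose members have diameter at most $\gamma$. Let $\{\pi_a\}$ be a continuous partition of unity on $F$ with $\pi_a=0$ outside $U_a$. Fix $K>(\max_Y\psi-\min_Y\psi)/\delta$.

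Call the index $a$ *good* if $y\ge t-(\gamma+\delta)e$ for all $y\in U_a$, and *bad* otherwise. If $a$ is bad, some point of $U_a$ violates this inequality in some coordinate $i(a)$. The bound on the diameter then gives
$$y_{i(a)}<t_{i(a)}-\delta\qquad\forall y\in U_a.\tag{2.1}$$
Set $v^a:=0$ for good $a$. For bad $a$ let $v^a$ be $K$ times the $i(a)$th unit vector. The map
$$\mu\longmapsto\sum_a\pi_a(z(\mu))\,v^a$$
is continuous and sends the simplex $\{\mu\ge0:e^T\mu\le K\}$ into itself. By Brouwer's theorem it has a fixed point $\mu$. Let $z=z(\mu)$ and $I:=\{a:\pi_a(z)>0\}$. Then $z\in U_a$ for all $a\in I$, and hence $|I|\le d+1$.

If $\mu_i>0$, then $i=i(a)$ for some bad $a\in I$. Thus (2.1) yields (ii). Choose $y\in Y$ with $y\ge t$. By (ii) and the optimality of $z$,
$$\delta\,e^T\mu\le\mu^T(y-z)\le\psi(z)-\psi(y).$$
This proves (iii) and shows that $e^T\mu<K$.

If all indices in $I$ were bad, the fixed point equation would give $e^T\mu=K$. So $I$ contains a good index, which proves (i). It also follows that $I$ contains at most $d$ bad indices. Therefore $\mu$ is $d$-sparse. $\square$

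For $J\subset\{1,\dots,p\}$ let $y_J$ be the subvector of $y$ indexed by $J$. For a continuous $\psi$ and $t\in D$ put
$$\rho(t):=\max\{\psi(y):y\in Y,\ y\ge t\},\qquad \rho_J(t):=\max\{\psi(y):y\in Y,\ y_J\ge t_J\}.$$

**Proposition 2.1.** *Let $\psi$ be continuous, concave and nondecreasing on $Y$, and let $0\le d\le p$. Then*
$$\rho(t)\le\min_{|J|=d}\rho_J(t)\le\rho(t-w_de)\qquad\forall t\in D.$$

*Proof.* Only the second inequality needs proof. For $\eta>0$ apply Lemma 2.2 to $\psi_\eta:=\psi+\eta\psi_0$ with $\gamma=w_d+\eta$ and $\delta=\eta$. Let $J$ be a set of $d$ indices containing the support of $\mu$. If $y\in Y$ and $y_J\ge t_J$, then by (ii)
$$\psi_\eta(y)\le\psi_\eta(z)+\mu^T(z-y)\le\psi_\eta(z).$$
Together with (i) this gives
$$\min_{|J|=d}\rho_J(t)\le\psi(z)+\tfrac32p\eta\le\rho\big(t-(w_d+2\eta)e\big)+\tfrac32p\eta .$$
Since $Y$ is compact and $\psi$ is continuous, the right side tends to $\rho(t-w_de)$ as $\eta\downarrow0$. $\square$

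## 3. REDUCTION OF THE NONCONVEX VARIABLES

As in [12], let $G(X):=\{x:Cx\in D\}$ and
$$r(x):=\max\{e^T(y-Cx):y\in Y,\ y\ge Cx\},\qquad x\in G(X).$$
On $X$ the function $r$ is nonnegative, and it vanishes exactly at the efficient points. Let $r^\gamma(x)$ be the same maximum with the constraint relaxed to $y\ge Cx-\gamma e$. For each index set $J$ define
$$s_J(u):=\max\{e^Ty:y\in Y,\ y_J\ge u\},\qquad r_J(x):=s_J\big((Cx)_J\big)-e^TCx .$$
The function $s_J$ is concave and has only $|J|$ arguments. The rest of $r_J$ is affine.

**Theorem 3.1.** *For $0\le d\le p$ and $x\in G(X)$,*
$$r(x)\le\min_{|J|=d}r_J(x)\le r^{w_d}(x).$$
*If $\dim F\le d$, then $r=\min_{|J|=d}r_J$ on $G(X)$. In this case*
$$E(C,X)=\bigcup_{|J|=d}\{x\in X:\ s_J((Cx)_J)\le e^TCx\},\tag{3.1}$$
*and for every real function $f$ on $X$ and every $N>0$,*
$$\sup_{x\in X}\{f(x)-Nr(x)\}=\max_{|J|=d}\ \sup_{x\in X}\{f(x)+Ne^TCx-Ns_J((Cx)_J)\}.\tag{3.2}$$

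*Proof.* Apply Proposition 2.1 with $\psi(y)=e^Ty$ and $t=Cx$, and subtract $e^TCx$. If $\dim F\le d$, then $w_d=0$ by Lemma 2.1, so the two bounds coincide. Formulas (3.1) and (3.2) follow on substituting $\min_Jr_J$ for $r$. $\square$

Thus, for concave $f$, both (1.1) and its penalized form in [12] split into $\binom pd$ problems with $d$ nonconvex variables each. The penalty parameter does not change.

The formulation by weights can be reduced in the same way. Put
$$g(\lambda):=\max\{\lambda^Ty:y\in Y\},\qquad h(\lambda,x):=g(\lambda)-\lambda^TCx .$$
As observed in [12], $r(x)\le h(\lambda,x)$ for $x\in X$ and $\lambda\ge e$, because $e^T(y-Cx)\le\lambda^T(y-Cx)$ when $y\ge Cx$. For $M\ge p$ let
$$E_M:=\{x\in X:\ h(\lambda,x)=0\text{ for some }\lambda\ge e\text{ with }e^T\lambda\le M\}.$$
Then $E_M\subset E(C,X)$. Equality holds if $X$ is a polytope and $M$ is large enough [15].

**Proposition 3.1.** *For each $x\in E_M$ there is a $d$-sparse $\mu\ge0$ with*
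$$e^T\mu\le2M,\qquad h(e+\mu,x)\le2Mw_d .$$

*Proof.* Let $t=Cx$, let $\lambda$ be a weight as in the definition of $E_M$, and fix $\gamma>w_d$. Apply Lemma 2.2 to $\psi(y)=e^Ty+\gamma\psi_0(y)$ with $\delta=\gamma$. The optimality of $z$ gives $g(e+\mu)\le(e+\mu)^Tz+\frac32p\gamma$. By (ii), therefore,
$$h(e+\mu,x)+\gamma\,e^T\mu\le e^T(z-t)+2p\gamma=e^T(z-t+2\gamma e).$$
By (i) the vector $z-t+2\gamma e$ is nonnegative. Since $\lambda\ge e$ and $\lambda^T(z-t)\le0$,
$$e^T(z-t+2\gamma e)\le\lambda^T(z-t+2\gamma e)\le2M\gamma .$$
As $h(e+\mu,x)\ge0$, we obtain $e^T\mu\le2M$ and $h(e+\mu,x)\le2M\gamma$. The nonnegative $d$-sparse vectors with $e^T\mu\le2M$ form a compact set, so we may let $\gamma\downarrow w_d$. $\square$

## 4. FINITE APPROXIMATIONS OF THE EFFICIENT SET

The following algorithm uses only an integer $1\le d\le p$ and a tolerance $0<\varepsilon\le1$. It needs neither $w_d$ nor a cover of the frontier.

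**SW ALGORITHM** (sparse weights)

*Initialization.* Set $\delta:=\varepsilon/4$ and $A:=\emptyset$. Perform Steps 1 and 2 for every $d$-sparse integer vector $\alpha\ge0$ in $R^p$ with $e^T\alpha\le24p/\varepsilon^2$.

*Step 1.* Compute the Euclidean projection $z^\alpha$ of $2e+\delta\alpha$ on $Y$.

*Step 2.* For every integer vector $\beta\in R^p$ with $\|\beta\|_1\le d$ consider the convex program
$$\max\{e^TCx:\ x\in X,\ Cx\ge z^\alpha+\delta(\beta-e)\}.\tag{4.1}$$
If it is feasible, add one optimal solution to $A$.

**Theorem 4.1.** *The set $A$ consists of efficient points and is a $(w_d+\varepsilon)$-Pareto set. The number of pairs $(\alpha,\beta)$, and hence the size of $A$, is at most $(13p/(d\varepsilon))^{3d}$.*

*Proof.* A point dominating a solution of (4.1) would be feasible for (4.1) and have a larger value. So all points of $A$ are efficient.

Let $t\in Y$. Apply Lemma 2.2 to $\psi_0$ with $\gamma=w_d+\delta$. We obtain a $d$-sparse $\mu\ge0$ such that
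$$z:=z(\mu)\ge t-(w_d+2\delta)e,\qquad e^T\mu\le\frac{3p}{2\delta}.$$
Put $\alpha_i:=\lfloor\mu_i/\delta\rfloor$. This vector is $d$-sparse and $e^T\alpha\le3p/(2\delta^2)=24p/\varepsilon^2$, so the algorithm examines it.

For the function $\psi_0$, the point $z(\mu)$ is the projection of $2e+\mu$ on $Y$. Projection on a convex set is nonexpansive, whence
$$\|z-z^\alpha\|_2\le\|\mu-\delta\alpha\|_2\le\delta\sqrt d .$$
Let $\beta$ be obtained from $(z-z^\alpha)/\delta$ by rounding each component toward zero. Since $\beta$ is integral, $\|\beta\|_1\le\|\beta\|_2^2\le d$. Moreover
$$z-2\delta e\le z^\alpha+\delta(\beta-e)\le z .$$
The right inequality shows that (4.1) is feasible. The left one shows that its solution $a\in A$ satisfies
$$Ca\ge t-(w_d+4\delta)e=t-(w_d+\varepsilon)e .$$

It remains to count. Let $Q:=\lfloor24p/\varepsilon^2\rfloor$. There are at most $\binom pd\binom{Q+d}d$ vectors $\alpha$. Splitting $\beta$ into its positive and negative parts, we see that there are at most $\binom{2p+d}d$ vectors $\beta$. We have $Q+d\le25p/\varepsilon^2$, $2p+d\le3p$ and $\binom md\le(3m/d)^d$. So the number of pairs is at most
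$$\Big(\frac{3p}d\cdot\frac{75p}{d\varepsilon^2}\cdot\frac{9p}d\Big)^d\le\Big(\frac{13p}{d\varepsilon}\Big)^{3d}.\qquad\square$$

**Corollary.** *Let $f(x)=\varphi(Cx)$, where $\varphi$ is nondecreasing and $L$-Lipschitz on $R^p$ for $\|\cdot\|_\infty$. Then the best point of $A$ is feasible for (1.1), and its value is within $L(w_d+\varepsilon)$ of the optimum.*

No convexity or concavity of $\varphi$ is required here.

To find the exact order of $\nu(\varepsilon)$ we need the set of properly efficient outcomes
$$W:=\bigcup_{M\ge p}C(E_M)\subset F .$$
It is dense in $F$ by the theorem of Arrow, Barankin and Blackwell [2]. A dense subset may in general have smaller dimension. The next lemma excludes this.

**Lemma 4.1.** $\dim F=\dim W$.

*Proof.* It suffices to show $\dim F\le\dim W$. For $t\in D$ let $y(t)$ be the unique maximizer of $\psi_0$ on $\{y\in Y:y\ge t\}$.

Suppose $t\in\operatorname{int}D$. Then Slater's condition holds, so $y(t)$ maximizes $\psi_0(y)+\mu^Ty$ on $Y$ for some $\mu\ge0$ [16, Section 28]. Consequently it maximizes $\lambda^Ty$ on $Y$ for $\lambda=2e-y(t)+\mu\ge e$, and $y(t)\in W$. The optimal value $\psi_0(y(t))$ is concave in $t$, hence continuous on $\operatorname{int}D$. By compactness and uniqueness, $y(\cdot)$ is continuous there as well.

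Let $\{U_a\}$ be a finite open cover of $F$. Measuring distances by $\|\cdot\|_\infty$, define on $F$
$$\eta_a(z):=\min\{1,\operatorname{dist}(z,F\setminus U_a)\},\qquad\eta(z):=\tfrac13\max_a\eta_a(z),$$
where $\eta_a:=1$ if $U_a=F$. The function $\eta$ is positive and $\frac13$-Lipschitz. Call a number $\delta>0$ *admissible at* $z\in F$ if
$$y\in Y,\quad y\ge z-\delta e\quad\Longrightarrow\quad\|y-z\|_\infty<\eta(z).$$

Fix $z^0\in F$. As $\delta\downarrow0$, the compact sets $\{y\in Y:y\ge z^0-2\delta e\}$ decrease to $\{z^0\}$. For some $\delta$ this set therefore lies within distance $\eta(z^0)/2$ of $z^0$. That $\delta$ is admissible at every point of $F$ sufficiently near $z^0$. The admissible numbers at a given point form an interval. A locally finite partition of unity thus yields a continuous function $\delta(z)>0$ that is admissible at every $z\in F$. The map
$$\Phi(z):=y\big(z-\delta(z)e\big)$$
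is continuous from $F$ to $W$, and $\|\Phi(z)-z\|_\infty<\eta(z)$.

The sets $V_a:=\{v\in W:\eta_a(v)>2\eta(v)\}$ form a finite open cover of $W$. Suppose $v=\Phi(z)\in V_a$. From
$$\|z-v\|_\infty<\eta(z)\le\eta(v)+\tfrac13\|z-v\|_\infty$$
we get $\|z-v\|_\infty<\frac32\eta(v)<\eta_a(v)$, so $z\in U_a$. Thus $\Phi^{-1}(V_a)\subset U_a$. Take an open refinement of $\{V_a\}$ of order at most $\dim W+1$. Its preimage under $\Phi$ refines $\{U_a\}$ and has no larger order. $\square$

**Theorem 4.2.** *Let $d=\dim F$. There is $c>0$, depending on $X$ and $C$, such that*
$$c\,\varepsilon^{-d}\le\nu(\varepsilon)\le\binom pd\Big\lceil\frac1\varepsilon\Big\rceil^d\qquad(0<\varepsilon\le1).$$

*Proof.* Let $T:=\{0,\varepsilon,\dots,(\lceil1/\varepsilon\rceil-1)\varepsilon\}$. For every $J$ with $|J|=d$ and every $u\in T^J$ solve, if it is feasible, the program
$$\max\{\psi_0(y):y\in Y,\ y_J\ge u\},\tag{4.2}$$
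and keep one point of $X$ with the optimal outcome. This gives at most $\binom pd\lceil1/\varepsilon\rceil^d$ points.

Given $x\in X$, choose $t\in T^p$ with $Cx-\varepsilon e\le t\le Cx$. Since $w_d=0$, Proposition 2.1 with $\psi=\psi_0$ provides $J$ with $|J|=d$ and $\rho_J(t)=\rho(t)$. Then $y(t)$ solves (4.2) for $u=t_J$, and by strict concavity it is the only solution. Since $y(t)\ge Cx-\varepsilon e$, the upper bound follows.

The lower bound is trivial for $d=0$, so let $d\ge1$. Let $A$ be any $\varepsilon$-Pareto set, and let $z\in C(E_M)$ have the weight $\lambda$. Choose $a\in A$ with $Ca-z+\varepsilon e\ge0$. Then
$$e^T(Ca-z+\varepsilon e)\le\lambda^T(Ca-z+\varepsilon e)\le M\varepsilon ,$$
so $\|Ca-z\|_\infty\le M\varepsilon$. Hence $C(E_M)$ is covered by $\nu(\varepsilon)$ cubes of side $2M\varepsilon$.

Suppose $\liminf_{\varepsilon\to0}\varepsilon^d\nu(\varepsilon)=0$. Then every $C(E_M)$ has $d$-dimensional Hausdorff measure zero. So has $W$, being the union of these sets over integers $M$. By Szpilrajn's theorem [8, Chapter VII], a separable metric space of $d$-dimensional Hausdorff measure zero has dimension at most $d-1$. This contradicts Lemma 4.1. The lower limit is therefore positive, and since $\nu\ge1$ the constant $c$ exists. $\square$

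*Remark 4.1.* The dimension need not be known in advance. Call a feasible pair $(J,u)$ in (4.2), with $J$ of any size, a *basis* if deleting any one constraint raises the optimal value. This is the usual notion of generalized linear programming [1].

Proposition 2.1, applied to $u$ extended by zeros, shows that a basis has $|J|\le\dim F$. Every nonempty basis also contains a basis with one element less. To see this, choose $i\in J$ with $\rho_{J\setminus\{i\}}$ least. If deleting a further index $j$ did not raise this value, then $\rho_{J\setminus\{i\}}=\rho_{J\setminus\{j\}}=\rho_{J\setminus\{i,j\}}$. The three programs would have the same unique solution. It would satisfy all constraints in $J$, giving $\rho_J=\rho_{J\setminus\{i\}}$, a contradiction.

So one may solve (4.2) for $|J|=0,1,\dots$ and stop when a size has no basis. No size beyond $\dim F+1$ is examined. Every $y(t)$ with $t\in T^p\cap D$ is the solution of a basis, and has therefore been found. A similar stopping rule for polyhedra appears in [6].

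*Remark 4.2.* Theorems 4.1 and 4.2 hold for continuous concave criteria $H:X\to[0,1]^p$. Replace $X$ by $\{(x,y):x\in X,\ 0\le y\le H(x)\}$ and take $y$ as the vector of criteria. This changes neither the frontier nor $\nu$. Applying this to the rescaled logarithms of positive concave criteria gives versions with relative error, as in [14].

We now examine how sharp the results are.

**Example 4.1** (full rank and small dimension). Let $l\ge3$. Let $v^i\in R^l$ have $i$th component $1$ and all other components $-1$. The polytope $X_0:=\operatorname{conv}\{0,v^1,\dots,v^l\}$ has nonempty interior, and on it
$$x_i\le1,\qquad x_i+x_j\le0\quad(i\ne j).\tag{4.3}$$
If $x_i$ is the largest component of $x\in X_0$, then $x\le\max\{x_i,0\}v^i$. By (4.3) no point $\tau v^i$, $0\le\tau\le1$, is dominated. So the maximal points of $X_0$ form the star $\bigcup_i[0,v^i]$.

Take $X:=X_0^d$ and $p=ld$, with the criteria $(x_i+1)/2$. The rank is $p$, whereas $F$ is a product of $d$ stars and has dimension $d$.

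Suppose that one point of $X_0$ dominates both $\tau v^i-2\varepsilon e$ and $\tau'v^j-2\varepsilon e$. Then (4.3) gives $\tau+\tau'\le4\varepsilon$ if $i\ne j$, and $|\tau-\tau'|\le4\varepsilon$ if $i=j$. Letting $\tau$ run through the positive multiples of $5\varepsilon$ in each block, we get
$$\nu(\varepsilon)\ge\Big(l\Big\lfloor\frac1{5\varepsilon}\Big\rfloor\Big)^d\ge\Big(\frac p{10d\varepsilon}\Big)^d\qquad(0<\varepsilon\le1/5).$$
For these parameters the upper bound in (1.3) is thus sharp up to a factor $60^d$. The bound (1.2) is sharp up to an absolute factor in the exponent.

The number $d$ in Theorem 3.1 cannot be lowered here either. At $x=(v^1,\dots,v^1)$, a set $J$ with $|J|<d$ misses a block. Replacing that block by $0$ raises the sum of the criteria, so $r_J(x)>0=r(x)$.

**Example 4.2** (large dimension and small width). Let $Y=\{y\ge0:e^Ty=1\}$. Then $F=Y$ has dimension $p-1$. For $d<p$, following Tsukamoto [20], subtract the $(d+1)$th largest component of $y$ from all components and take positive parts. This is a continuous map $\phi$ into the $d$-sparse vectors, and $0\le y-\phi(y)\le e/(d+1)$. Lemma 2.1 with $\chi(u)=u+e/(2d+2)$ gives $w_d\le1/(d+1)$. So (1.2) is polynomial in $p$ at every fixed accuracy, while the upper bound in (1.3) is exponential.

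Now let $t$ have $d+1$ components equal to $1/(d+1)$ and the others zero, and take $\psi=\psi_0$. If $\mu$ is $d$-sparse, the components of $z(\mu)$ outside its support are equal by symmetry, so they are at most $1/(p-d)$. Thus $z(\mu)$ falls short of $t$ by at least $1/(d+1)-1/(p-d)$ in some component. Letting $p\to\infty$, we see that the condition $\gamma>w_d$ in Lemma 2.2 cannot be replaced by $\gamma>\kappa w_d$ with a constant $\kappa<1$.

**Example 4.3** (small dimension and large covering numbers). Let $p\ge3$, and let $\Gamma$ be a closed arc of the unit circle inside the open positive quadrant. Let $b=(b_3,\dots,b_p)$ map $\Gamma$ continuously onto $[0,1]^{p-2}$. Put
$$K_i:=\operatorname{conv}\{(u,b_i(u)):u\in\Gamma\}-R^3_+,$$
$$Y:=\{y\in[0,1]^p:(y_1,y_2,y_i)\in K_i,\ i=3,\dots,p\}.$$
Each $u\in\Gamma$ is the only maximizer on $\Gamma$ of $u'\mapsto u^Tu'$, and $u>0$. It follows that $(u,b(u))\in F$. So $F$ projects onto $[0,1]^{p-2}$ and cannot be covered by fewer than $\varepsilon^{-(p-2)}$ cubes of side $\varepsilon$.

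On the other hand, rounding $y_1,y_2$ down to the grid $T$ keeps a point in $Y$. Each nonempty fibre of $Y$ over $(y_1,y_2)$ is a box and has a largest element. Hence $\nu(\varepsilon)\le\lceil1/\varepsilon\rceil^2$, and $\dim F\le2$ by Theorem 4.2.

## 5. A SOLUTION METHOD BY DECOMPOSITION

We return to Problem (1.1) with $f$ continuous and concave on $X$. The function $f$ need not be monotone and need not depend on $Cx$ alone. The data are an integer $1\le d\le p$, a bound $\gamma\ge w_d$, a trade-off bound $M\ge p$ and a tolerance $\varepsilon>0$. If $\dim F\le d$, one takes $\gamma=0$.

By Proposition 3.1 only sparse weights have to be searched. We place a grid on the sum of the outcome and a multiple of the weight, which makes the error quadratic in the mesh. This device is classical [4, 11].

**ALGORITHM**

*Initialization.* Set $q:=\lceil\sqrt{Md/(2\varepsilon)}\,\rceil$. For each $J$ with $|J|=d$ divide $[0,2]^J$ into $q^d$ equal cubes. Perform Steps 1 and 2 for every $J$ and every center $\theta$ of such a cube.

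*Step 1 (weight).* Find a solution $y$ of the convex program
$$\max\Big\{e^Ty-M\sum_{i\in J}\max\{\theta_i-y_i,0\}^2:\ y\in Y\Big\}.$$
Set $\mu_i:=2M\max\{\theta_i-y_i,0\}$ for $i\in J$, and $\mu_i:=0$ otherwise.

*Step 2 (candidate).* Solve the convex program
$$\max\{f(x):\ x\in X,\ (e+\mu)^T(y-Cx)\le2M\gamma+\varepsilon\}.$$

*Output.* Return a candidate $\hat x$ with the largest value of $f$.

**Convergence Theorem.** *The algorithm solves $2\binom pdq^d$ convex programs and returns $\hat x\in X$ with*
$$f(\hat x)\ge\sup\{f(x):x\in E_M\},\qquad r(\hat x)\le2M\gamma+\varepsilon .$$

*Proof.* The objective in Step 1 is concave and differentiable, and its gradient at $y$ is $e+\mu$. Hence $g(e+\mu)=(e+\mu)^Ty$, and the constraint in Step 2 reads
$$h(e+\mu,x)\le2M\gamma+\varepsilon .$$
It is satisfied by any $x\in X$ with $Cx=y$. Since $r(x)\le h(e+\mu,x)$, every candidate obeys the stated bound on $r$.

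It remains to show that each $x^*\in E_M$ is feasible in some Step 2. Let $t=Cx^*$, take $\mu^*$ from Proposition 3.1, and let $J$ be a set of $d$ indices containing its support. The point $t_J+\mu^*_J/(2M)$ lies in $[0,2]^J$. So for some center $\theta$ the vector
$$\xi:=\theta-t_J-\frac{\mu^*_J}{2M}$$
satisfies $\|\xi\|_2^2\le d/q^2$. Let $y,\mu$ be the results of Step 1 for this $\theta$, and put $\Delta:=\mu_J-\mu^*_J$.

For $i\in J$ we have $y_i\ge\theta_i-\mu_i/(2M)$, with equality if $\mu_i>0$. If $\mu_i=0$, then $\Delta_i\le0$. In both cases $\Delta_iy_i\le\Delta_i(\theta_i-\mu_i/(2M))$. Summing over $J$ gives
$$\Delta^T(y_J-t_J)\le\Delta^T\xi-\frac{\|\Delta\|_2^2}{2M}\le\frac M2\|\xi\|_2^2\le\varepsilon .$$
Consequently
$$(e+\mu)^T(y-t)=(e+\mu^*)^T(y-t)+\Delta^T(y_J-t_J)\le h(e+\mu^*,x^*)+\varepsilon\le2M\gamma+\varepsilon ,$$
as required. $\square$

**Corollary.** *Let $X$ be a polytope, let $\dim F\le d$, and let $M$ be so large that $E_M=E(C,X)$. With $\gamma=0$, the algorithm returns a point $\hat x\in X$ with $r(\hat x)\le\varepsilon$ whose value is at least the optimal value of (1.1). For fixed $d$ and $\varepsilon\le1$ it solves $O\big(p^d(M/\varepsilon)^{d/2}\big)$ convex programs, whatever the rank of $C$.*

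## REFERENCES

1. N. Amenta, *Helly-type theorems and generalized linear programming*, Discrete Comput. Geom. **12** (1994), 241-261.
2. K. J. Arrow, E. W. Barankin and D. Blackwell, *Admissible points of convex sets*, In: Contributions to the Theory of Games II, Princeton University Press, 1953, 87-91.
3. H. P. Benson, *Optimization over the efficient set*, J. Math. Anal. Appl. **98** (1984), 562-580.
4. E. M. Bronshtein and L. D. Ivanov, *The approximation of convex sets by polyhedra*, Siberian Math. J. **16** (1975), 852-853.
5. M. Ehrgott and S. Nickel, *On the number of criteria needed to decide Pareto optimality*, Math. Methods Oper. Res. **55** (2002), 329-345.
6. D. Eppstein and M. Löffler, *Bounds on the complexity of halfspace intersections when the bounded faces have small dimension*, Discrete Comput. Geom. **50** (2013), 1-21; arXiv:1103.2575.
7. M. Gromov, *Width and related invariants of Riemannian manifolds*, Astérisque **163-164** (1988), 93-109.
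8. W. Hurewicz and H. Wallman, *Dimension Theory*, Princeton University Press, 1941.
9. B. Knaster, C. Kuratowski and S. Mazurkiewicz, *Ein Beweis des Fixpunktsatzes für n-dimensionale Simplexe*, Fund. Math. **14** (1929), 132-137.
10. A. Löhne and P. Zillmann, *Low-rank multi-objective linear programming*, arXiv:2508.20880 (2025).
11. G. J. Minty, *Monotone (nonlinear) operators in Hilbert space*, Duke Math. J. **29** (1962), 341-346.
12. Le D. Muu, *A convex-concave programming method for optimizing over the efficient set*, Acta Math. Vietnam. **25** (2000), 67-85.
13. T. Negishi, *Welfare economics and existence of an equilibrium for a competitive economy*, Metroeconomica **12** (1960), 92-97.
14. C. H. Papadimitriou and M. Yannakakis, *On the approximability of trade-offs and optimal access of web sources*, In: Proc. 41st IEEE Symposium on Foundations of Computer Science, 2000, 86-92.
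15. J. Philip, *Algorithms for the vector maximization problem*, Math. Prog. **2** (1972), 207-229.
16. R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.
17. M. Rudelson and R. Vershynin, *Combinatorics of random processes and sections of convex bodies*, Ann. of Math. **164** (2006), 603-648.
18. D. K. Saxena, J. A. Duro, A. Tiwari, K. Deb and Q. Zhang, *Objective reduction in many-objective optimization: linear and nonlinear algorithms*, IEEE Trans. Evol. Comput. **17** (2013), 77-99.
19. N. V. Thoai, *Criteria and dimension reduction of linear multiple criteria optimization problems*, J. Global Optim. **52** (2012), 499-508.
20. M. Tsukamoto, *Macroscopic dimension of the $\ell^p$-ball with respect to the $\ell^q$-norm*, J. Math. Kyoto Univ. **48** (2008), 445-454.
21. J. Ward, *Structure of efficient sets for convex objectives*, Math. Oper. Res. **14** (1989), 249-257.
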